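# Private and ε-Strategyproof Elicitation of Tournament Voting Rules with Short Ballots

Claude

*Autonomous unpublished manuscript*

## Abstract

When a crowd chooses among $m$ alternatives, each participant may be able to look at only $k$ of them. We show that for every tournament voting rule, an $\epsilon$-approximate winner can then be found with high probability by asking
$$\tilde O\!\left(\frac{m}{k\epsilon^2}\Big(1+\frac{\min(m,\epsilon^{-2})}{k}\Big)\right)$$
voters. The best previous bound we know of, due to Lee (2015), was $\tilde O(m^2/(k^2\epsilon^2))$ and had no privacy guarantee. Our algorithms are $\epsilon$-differentially private and $\epsilon$-strategyproof when the electorate exceeds the sample by a factor of $1/\epsilon$. For $k=2$ and $k=m$ this factor is not needed. We also show that the number of voters asked is optimal up to logarithmic factors for a worst-case rule, even without privacy, when $m$ and the electorate are large and $\epsilon$ lies between $2^{-m}$ and a small constant. Our bounds concern elicitation; the final selection step need not be computationally efficient.

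## 1 Introduction

A crowdsourced consultation can produce thousands of proposals, while each participant has time to read only a few. An organizer who wants to settle the matter by a vote faces three questions.

- *Elicitation*: How many participants must be asked, and how much must each of them do?
- *Manipulation*: How much can a participant gain by lying?
- *Privacy*: How much does the announced winner reveal about one participant?

Insisting on exact answers leads to well-known barriers, both for communication [Conitzer and Sandholm, 2005] and for incentives [Gibbard, 1973; Satterthwaite, 1975]. Lee [2015] showed that approximation addresses all three questions at once for *tournament voting rules*. These are the rules that depend only on how many voters prefer each alternative to each other one. Borda, Copeland, Kemeny-Young and Schulze are examples.

Lee gave two algorithms for general tournament rules. The first (his Theorem 3) uses $\tilde O(m/\epsilon^2)$ comparisons and is $\epsilon$-differentially private and $\epsilon$-strategyproof. However, each sampled voter must rank all $m$ alternatives, the electorate must have size $n=\tilde\Omega(m/\epsilon^4)$, and the approximation holds only in expectation. The second (his Theorem 4) lets each voter rank only $k$ alternatives. It needs $\tilde O(m^2/(k^2\epsilon^2))$ voters, and its privacy and strategyproofness were left open. Thus short ballots came at a cost quadratic in $m$.

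### 1.1 Our Contribution

We show that a cost nearly linear in $m$ suffices. Throughout, $\delta$ is the failure probability, $\tilde O$ and $\tilde\Omega$ hide powers of $L=\ln(m/(\epsilon\delta))$, and
$$\rho=\min(m,\epsilon^{-2}),\qquad N^*=\frac{m}{k\epsilon^2}\Big(1+\frac{\rho}{k}\Big).$$

- Our main result is that $N=\tilde O(N^*)$ voters, each ranking at most $k$ alternatives, suffice for every tournament rule and every $2\le k\le m$. The algorithm is $\epsilon$-private and $\epsilon$-strategyproof when $n\ge N/\epsilon$ (Theorem 2 and Corollary 1).
- One comparison from each of $\tilde O(m/\epsilon^4)$ voters suffices. Here privacy and strategyproofness need no additional voters, and the running time is polynomial apart from one evaluation of the rule (Theorem 3).
- Some tournament rule requires $\tilde\Omega(N^*)$ voters, even for adaptive algorithms without privacy (Theorem 4). This holds for large $m$, for $2^{-m}\le\epsilon\le\epsilon_0$ with $\epsilon_0$ a constant, and for $n\ge\epsilon^{-2}\ln(10m)$.
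- A simpler algorithm attains Lee's quadratic bound privately with no additional voters (Theorem 1). With full ballots it needs only $n=O(\epsilon^{-2}\log(m/\delta))$. This is optimal for the Borda rule when $\epsilon\le 1/8$, $\delta\le1/4$ and $n$ is even (Theorem 5).

The table compares these bounds for $m\ge\epsilon^{-2}$, omitting logarithmic factors.

| | Ballot size | Voters asked | Comparisons | Electorate for $\epsilon$-privacy |
|---|---|---|---|---|
| Lee, Theorem 3 | $m$ | $1/\epsilon^2$ | $m/\epsilon^2$ | $m/\epsilon^4$ |
| Lee, Theorem 4 | $k$ | $m^2/(k\epsilon)^2$ | $m^2/(k\epsilon^2)$ | no guarantee |
| Theorem 1, $k=m$ | $m$ | $1/\epsilon^2$ | $m/\epsilon^2$ | $1/\epsilon^2$ |
| Theorem 2 | $1/\epsilon^2$ | $m$ | $m/\epsilon^2$ | $m/\epsilon$ |
| Theorem 3 | $2$ | $m/\epsilon^4$ | $m/\epsilon^4$ | $m/\epsilon^4$ |

In particular, Lee's total of $\tilde O(m/\epsilon^2)$ comparisons can be kept with a ballot size that does not grow with $m$. All our approximation guarantees hold with high probability and for arbitrary rankings. Supporting lemmas are proved in the Appendix.

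## 2 Related Work

Approximate winners in our sense were introduced by Lee et al. [2014], and approximate strategyproofness in voting by Birrell and Pass [2011]. Bentert and Skowron [2020] ask voters to rank random subsets and analyze scoring rules and Maximin. Like Lee, they estimate each pairwise contest separately for Maximin. Halpern et al. [2024] study which rules can be computed exactly from queries of bounded size. Bhattacharyya and Dey [2015] sample complete votes under a margin assumption, and Ge et al. [2026] use few comparisons per voter when utilities are linear.

On the privacy side, the closest work is that of Hillebrand et al. [2026]. Given the complete profile, they privately find the winner of any rule whose margin of victory is logarithmic in $m$, and they prove matching lower bounds for common rules. Our Theorems 1 and 5 adapt the same standard tools to elicitation: the exponential mechanism [McSherry and Talwar, 2007] with a distance score, and packing [Hardt and Talwar, 2010]. We also use sample-and-aggregate [Nissim et al., 2007] and amplification by sampling [Kasiviswanathan et al., 2011].

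Our main algorithm is a form of matrix completion. Completion under a bounded factorization norm goes back to Srebro and Shraibman [2005], with guarantees on the average error. We need a guarantee for every row. Testing rows on a sample and querying poorly explained ones in full is an idea from adaptive completion [Krishnamurthy and Singh, 2013; Balcan and Zhang, 2016], and Kelner et al. [2023] also complete most of a matrix before repairing the rest. We borrow the binary-tree factorization of prefix sums [Dwork et al., 2010], ridge analysis of sampled columns [Bach, 2013], and the use of spectral sparsifiers in regression [Boutsidis et al., 2013].

Our lower bound is related to those for covariance estimation from partial observations [Lounici, 2014; Azizyan et al., 2015]. It must additionally handle adaptive questions and an output consisting of a single winner. For the latter we choose the rule at random, in the spirit of the hard properties of Goldreich et al. [1998].

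## 3 Model

There is a set $C$ of $m\ge2$ alternatives and a set $V$ of $n$ voters, each with a strict ranking of $C$. Let $P_{xy}$ be the fraction of voters who prefer $x$ to $y$, with $P_{xx}=0$, and let $P_x$ denote row $x$. A *weighted tournament* is any matrix with entries in $[0,1]$, zero diagonal, and $P_{xy}+P_{yx}=1$ for $x\ne y$. A tournament voting rule $f$ maps weighted tournaments to alternatives.

An algorithm may choose its questions adaptively. It has *ballot size* $k$ if the questions put to any one voter involve at most $k$ alternatives altogether. Ranking $k$ alternatives takes $O(k\log k)$ comparisons. All costs are worst-case over profiles and coin tosses.

### 3.1 Approximate winners

For real matrices indexed by $C\times C$, let
$$d(M,M')=\max_x\frac1{m-1}\sum_{y\ne x}|M_{xy}-M'_{xy}|.$$

**Definition 1** [Lee et al., 2014]. An alternative $w$ is an *$\epsilon$-$f$ winner* if $w=f(P')$ for some weighted tournament $P'$ with $d(P,P')\le\epsilon$.

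We measure how far $w$ is from winning by
$$\Delta_w(M)=\min\{1,\ \inf\{d(M,P'):f(P')=w\}\}.$$
This function is 1-Lipschitz with respect to $d$, and $\Delta_{f(P)}(P)=0$. If $\Delta_w(P)<\epsilon<1$, then $w$ is an $\epsilon$-$f$ winner.

### 3.2 Approximate strategyproofness

**Definition 2** [Birrell and Pass, 2011]. An algorithm is *$\eta$-strategyproof* if, whatever the others report, no voter with utilities in $[0,1]$ consistent with her ranking can raise her expected utility by more than $\eta$ by misreporting.

### 3.3 Differential privacy

**Definition 3.** An algorithm is *$\eta$-differentially private* if replacing one voter's ranking multiplies the probability of any set of outputs by at most $1+\eta$.

As in Lee [2015], the output is the announced winner. Lemma 1 shows that $\eta$-privacy implies $\eta$-strategyproofness.

## 4 Eliciting approximations from all blocks

Each of our algorithms draws $N=Kb$ distinct voters in uniformly random order and divides them into $K$ *panels* of size $b$. A panel is *$\alpha$-accurate* if, for all $x,y$, the fraction of its members who prefer $x$ to $y$ is within $\alpha$ of $P_{xy}$. By Hoeffding's inequality, which also holds for sampling without replacement [Hoeffding, 1963],
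$$\Pr[\text{some panel is not }\alpha\text{-accurate}]\le Km^2e^{-2b\alpha^2}.\tag{1}$$
This event does not depend on which questions the panels are asked. Let $\kappa=\lfloor k/2\rfloor$.

> **Algorithm 1: BLOCK**$(X,Y)$
>
> 1. Split $X$ into $\lceil|X|/\kappa\rceil$ parts and $Y$ into $\lceil|Y|/\kappa\rceil$ parts, each of size at most $\kappa$.
> 2. For each pair of parts $(X',Y')$, ask the members of an unused panel to rank $X'\cup Y'$.
> 3. Return the $X\times Y$ matrix whose $(x,y)$ entry is the fraction of the corresponding panel preferring $x$ to $y$.

If $Y$ is a list with repetitions, repeated columns are copied.

> **Algorithm 2: ALL-BLOCKS**
>
> 1. Draw $K=\lceil m/\kappa\rceil^2$ panels of size $b=\lceil 8\epsilon^{-2}\ln(2m^4/\delta)\rceil$.
> 2. Let $M=\text{BLOCK}(C,C)$.
> 3. Return $w$ with probability proportional to $(1+\epsilon)^{-b\Delta_w(M)/2}$.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$ and $2\le k\le m$, and let $f$ be any tournament voting rule. Algorithm 2 has ballot size $k$ and uses $N=O\big(\frac{m^2}{k^2\epsilon^2}\log\frac m\delta\big)$ voters. If $n\ge N$, it returns an $\epsilon$-$f$ winner with probability at least $1-\delta$, and it is $(\epsilon N/n)$-differentially private and $(\epsilon N/n)$-strategyproof.*

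*Proof.* Since $K\le m^2$, (1) shows that all panels are $\epsilon/4$-accurate with probability at least $1-\delta/2$. In that case $\Delta_{f(P)}(M)\le\epsilon/4$, while $\Delta_w(M)\ge3\epsilon/4$ for every $w$ that is not an $\epsilon$-$f$ winner. The probability of selecting such a $w$ is at most
$$m(1+\epsilon)^{-b\epsilon/4}\le me^{-b\epsilon^2/8}\le\delta/2.$$

Replacing one sampled voter changes each entry of $M$, and hence each $\Delta_w(M)$, by at most $1/b$. Each weight changes by a factor of at most $\sqrt{1+\epsilon}$, so each probability changes by a factor of at most $1+\epsilon$. Lemma 1 finishes the proof. □

## 5 Eliciting approximations by completing the tournament

Algorithm 2 examines every entry of $P$. We now examine only $\tilde O(\epsilon^{-2})$ rows and columns and infer the rest.

For a vector $g$ with $q$ entries, write $\|g\|_p=(q^{-1}\sum_i|g_i|^p)^{1/p}$. Given $\beta\in(0,1)$, set
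$$\alpha=\frac{\epsilon}{120},\qquad h=\lceil\log_2m\rceil,\qquad s=\Big\lceil\frac{16h^2}{\alpha^2}\ln\frac m\beta\Big\rceil.$$

> **Algorithm 3: COMPLETE**
>
> 1. Draw a list $B$ of $s$ independent uniform alternatives. Let $z_x\in\mathbb R^s$ be row $x$ of $\text{BLOCK}(C,B)$. Set $U=C$ and $M=0$.
> 2. Repeat the following $h+1$ times, stopping early if $U$ is empty.
>    - (a) Using Lemma 4, find $A\subseteq U$ with $|A|\le9(s+1)$ and weights $\omega_a>0$ such that $\sum_{a\in A}\omega_a\le4|U|$ and $\sum_{x\in U}z_xz_x^\top\preceq\sum_{a\in A}\omega_az_az_a^\top$.
>    - (b) Let $r_a$ be row $a$ of $\text{BLOCK}(A,C)$.
>    - (c) Find a linear map $\Psi:\mathbb R^s\to\mathbb R^C$ minimizing $\sum_{a\in A}\omega_a\|\Psi z_a-r_a\|_2^2$. For $x\in U$, let $p_x$ be $\Psi z_x$ with its entries clipped to $[0,1]$.
>    - (d) Draw a fresh list $B'$ of $s$ independent uniform alternatives. Let $e_x$ be the $\|\cdot\|_1$ distance between $p_x$ restricted to $B'$ and row $x$ of $\text{BLOCK}(U,B')$.
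>    - (e) For each $x\in U$ with $e_x\le17\alpha$, set $M_x=p_x$ and remove $x$ from $U$.
> 3. Return $M$.

Whatever answers it receives, one run uses at most
$$K_0=(2h+3)\lceil m/\kappa\rceil\lceil9(s+1)/\kappa\rceil$$
panels. A single answer can influence all later questions in a run, so we obtain privacy by combining several runs.

> **Algorithm 4: COMPLETE+VOTE**
>
> 1. Set $t=\lceil2\log_2(2m/\delta)\rceil$ and $\beta=\delta/(8t)$. Draw $K=tK_0$ panels of size $b=\lceil\alpha^{-2}\ln(4Km^2/\delta)\rceil$.
> 2. Run COMPLETE $t$ times, each on its own $K_0$ panels reserved in advance. Call the results $M^1,\dots,M^t$.
> 3. Let $S_w=|\{i:\Delta_w(M^i)\le\epsilon/3\}|$. Return $w$ with probability proportional to $2^{S_w/2}$.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$ and $2\le k\le m$, and let $f$ be any tournament voting rule. Algorithm 4 has ballot size $k$ and uses*
$$N=O\!\left(\frac{mL^3}{k\epsilon^2}\Big(1+\frac{L^3}{k\epsilon^2}\Big)\right)$$
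*voters. If $n\ge N$, it returns an $\epsilon$-$f$ winner with probability at least $1-\delta$, and it is $(N/n)$-differentially private and $(N/n)$-strategyproof.*

*Proof.* We have $t,h=O(L)$, $s=O(L^3/\epsilon^2)$ and $b=O(L/\epsilon^2)$, which gives the bound on $N=tK_0b$.

By (1), all panels are $\alpha$-accurate with probability at least $1-\delta/4$. Fix such panels; they are independent of the random lists. Lemma 5 shows that each run satisfies $d(M^i,P)\le\epsilon/3$ with probability at least $1-2\beta$. So all runs do, except with probability $2\beta t=\delta/4$.

In that case $S_{f(P)}=t$. Any $w$ with $S_w>0$ has $\Delta_w(P)\le2\epsilon/3$ and is therefore an $\epsilon$-$f$ winner. The probability of selecting an alternative with $S_w=0$ is at most $m2^{-t/2}\le\delta/2$.

For privacy, fix the sample positions and the random lists. One voter takes part in at most one run, so replacing her changes each $S_w$ by at most 1. Each output probability then changes by a factor of at most 2. The algorithm is thus 1-private as a function of its sample, and Lemma 1 applies. □

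**Corollary 1.** *For every tournament rule and $2\le k\le m$, there is an algorithm of ballot size $k$ that uses $N=\tilde O(N^*)$ voters and, if $n\ge N$, finds an $\epsilon$-approximate winner with probability at least $1-\delta$. It is $\epsilon$-private and $\epsilon$-strategyproof if $n\ge N/\epsilon$.*

*Proof.* Use Theorem 1 if $m\le\epsilon^{-2}$ and Theorem 2 otherwise. □

When each voter makes only one comparison, the factor $1/\epsilon$ can be removed.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$ and let $f$ be any tournament voting rule. There is an algorithm that asks at most one comparison of each of $N=O(mL^5/\epsilon^4)$ voters. If $n\ge N$, it returns an $\epsilon$-$f$ winner with probability at least $1-\delta$, and it is $\epsilon$-differentially private and $\epsilon$-strategyproof. It runs in time polynomial in $m$, $1/\epsilon$ and $\log(1/\delta)$, apart from one evaluation of $f$.*

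*Proof.* Run COMPLETE once with $k=2$, $\beta=\delta/4$, $K=K_0$ and $b=\lceil4\alpha^{-2}\ln(4Km^2/\delta)\rceil$. Each panel now supplies a single number. Add independent Laplace noise of scale $1/(b\ln(1+\epsilon))$ to that number before it is used. Given the result $M$, find a weighted tournament $P'$ minimizing $d(M,P')$ by linear programming, and return $f(P')$.

By (1), all panels are $\alpha/2$-accurate except with probability $\delta/4$. Each noise variable exceeds $\alpha/2$ in absolute value with probability $e^{-\alpha b\ln(1+\epsilon)/2}\le e^{-b\alpha^2}$, so none does except with probability $\delta/4$. Lemma 5 then gives $d(M,P)\le\epsilon/3$ except with probability $\delta/2$. It follows that $d(P',P)\le2\epsilon/3$.

Consider the joint density of the sequence of noisy numbers, written as a product of conditional densities. Replacing a voter affects only the factor belonging to her panel. She shifts its center by at most $1/b$, so the factor changes by a ratio of at most $1+\epsilon$. The output is computed from this sequence and the random lists, so it is $\epsilon$-private. Lemma 1 gives strategyproofness. □

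### 5.1 Intuition

The tournament $P$ can have full rank. However, comparisons within a ranking can be described by a binary tree, and this gives $P$ a factorization into short vectors (Lemma 2). As a consequence, a single linear map recovers every row, up to error $O(\epsilon)$, from its entries in $\tilde O(\epsilon^{-2})$ random columns (Lemma 3).

We do not know this map, so we learn it from a few complete rows. Regression guarantees good predictions for only half of the rows, but fresh columns tell us which ones they are. Repeating on the remainder finishes every row in logarithmically many rounds. All queries concern whole submatrices, which is what allows one ballot of size $k$ to contribute to about $k^2/4$ entries.

## 6 Lower bounds

Define the *exposure* $Q$ of an algorithm to be the number of pairs (voter, alternative) such that the alternative appears in a question to that voter. An algorithm of ballot size $k$ asks at least $Q/k$ voters and makes at least $Q/2$ comparisons.

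**Theorem 4.** *There are constants $c,\epsilon_0,m_0>0$ such that for all $m\ge m_0$ and $2^{-m}\le\epsilon\le\epsilon_0$, some tournament voting rule $f$ has the following property. Let $n\ge\epsilon^{-2}\ln(10m)$ and $2\le k\le m$. Every algorithm of ballot size $k$ that returns an $\epsilon$-$f$ winner with probability at least $2/3$ on every $n$-voter profile has exposure*
$$Q\ge c\max\Big\{m\rho,\ \frac{m\rho}{k\epsilon^2\ln^2(m/\epsilon)}\Big\}.$$
*In particular, it asks $\tilde\Omega(N^*)$ voters and makes $\tilde\Omega(kN^*)$ comparisons.*

*Proof.* We build distributions over rankings whose tournaments are far apart, but which reveal little through any $k$ alternatives.

*The distributions.* Take $\epsilon_0=1/512$ and put
$$\gamma=256\epsilon,\qquad \ell=\lfloor m/2\rfloor,\qquad R=\min\{\ell,\lfloor1/(4\gamma^2)\rfloor\}.$$
Then $R\ge1$ and $R=\Theta(\rho)$. Split $C$ into a set $X$ of size $\ell$ and its complement $Y$. Divide $Y$ into $R$ classes, each of size at least $m/(4R)$, and let $j(y)$ be the class of $y$.

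For a matrix $\theta\in\{\pm1\}^{X\times[R]}$, generate a voter as follows. Draw independent standard Gaussians $\zeta_j,\xi_j$ for $j\in[R]$ and $\xi_x$ for $x\in X$, and set
$$g_j=\frac{\zeta_j+\xi_j}{\sqrt2},\qquad g_x=\sqrt2\,\gamma\langle\theta_x,\zeta\rangle+\sqrt{1-2\gamma^2R}\;\xi_x.$$
Give $x\in X$ the sign of $g_x$, and give $y\in Y$ the sign of $g_{j(y)}$. The voter ranks the four resulting groups as
$$X^+\succ Y^+\succ X^-\succ Y^-,$$
using a fixed order within each group. Let $P^\theta$ be the expected tournament of this voter. Lemma 6 provides a family $\mathcal F$ of matrices $\theta$ with $\ln|\mathcal F|=\Omega(m\rho)$ and $d(P^\theta,P^{\theta'})>5\epsilon$ for distinct members.

*The rule.* Take the labeling $\chi:\mathcal F\to\{\pm1\}$ of Lemma 8 and two alternatives $w_{+1},w_{-1}$. Let $f(P)=w_{\chi(\theta)}$, where $\theta\in\mathcal F$ minimizes $d(P,P^\theta)$ and ties are broken in a fixed way.

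Draw $n$ voters independently using $\theta\in\mathcal F$. By Hoeffding's inequality, $d(P,P^\theta)\le\epsilon$ except with probability $m^2e^{-2n\epsilon^2}\le0.01$. In that case every tournament within $\epsilon$ of $P$ is within $2\epsilon$ of $P^\theta$, so $w_{\chi(\theta)}$ is the only $\epsilon$-$f$ winner. Let $o=1$ if the algorithm returns $w_{+1}$, and $o=-1$ otherwise. Then
$$\mathbb E_\theta[\chi(\theta)o]\ge2\cdot\tfrac23\cdot0.99-1>0.3.$$
Fix the algorithm's coins so that this remains true on average over $\theta\in\mathcal F$.

*Counting information.* The answer to a comparison is determined by the signs of the two alternatives. The algorithm can therefore be simulated by a *reader*: a deterministic procedure that adaptively reads signs of distinct Gaussian coordinates, at most $k$ per voter and at most $Q$ in total. Since voters are independent and identically distributed, we may number them $1,\dots,Q$ in order of first contact.

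A transcript $\tau$ lists the coordinates read and their signs. Define
$$\Lambda_\theta(\tau)=2^{|\tau|}\Pr_\theta[\text{the listed coordinates have the listed signs}].$$
For any reader, this is the likelihood ratio of its transcript under $\theta$ against independent fair signs.

We may assume $Q\le m^2/\epsilon^2$, since otherwise the theorem holds. Lemma 8 then gives a $\theta$ with $\mathbb E_\theta\ln\Lambda_\theta=\Omega(m\rho)$. Lemma 7 gives
$$\mathbb E_\theta\ln\Lambda_\theta\le Q\min\{1,\ O(k\epsilon^2\ln^2(m/\epsilon))\}.$$
Combining the two proves the bound on $Q$. That bound is $\tilde\Omega(kN^*)$: use both terms of the maximum if $\rho=\epsilon^{-2}$, and the second term with $k\le m$ if $\rho=m$. □

Privacy imposes a separate requirement on the size of the electorate.

**Theorem 5.** *Let $n$ be even, $\epsilon\le1/8$ and $\delta\le1/4$. If an $\epsilon$-differentially private algorithm returns an $\epsilon$-Borda winner with probability at least $1-\delta$ on every $n$-voter profile, then $n=\Omega(\epsilon^{-2}\log(m/\delta))$.*

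*Proof.* Start with $n/2$ pairs of mutually reversed rankings, and let $j=\lfloor2\epsilon n\rfloor+1\le n/2$. For each $w$, form a profile $\pi_w$ by moving $w$ to the top of both rankings in the first $j$ pairs. The average off-diagonal entry of row $w$ is then $1/2+j/n$, and that of every other row is at most $1/2$. Since $j/n>2\epsilon$, the only $\epsilon$-Borda winner is $w$.

On $\pi_w$, some $w'\ne w$ is returned with probability at most $\delta/(m-1)$. On $\pi_{w'}$, it is returned with probability at least $1-\delta$. These profiles differ in at most $2j$ voters, so $(1+\epsilon)^{2j}\ge(m-1)(1-\delta)/\delta$. Hence $(4\epsilon n+2)\epsilon\ge\ln(3m/(8\delta))$, which gives the claim. □

## 7 Group strategyproofness

An algorithm is *$(j,\epsilon)$-strategyproof* if no $j$ voters can raise the sum of their expected utilities by more than $\epsilon$ by misreporting together [Birrell and Pass, 2011]. A larger electorate provides this protection without changing the approximation or the number of comparisons.

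**Theorem 6.** *With $N$ as in Theorems 1 and 2 respectively, Algorithm 2 is $(j,\epsilon)$-strategyproof when $n\ge j^2N$, and Algorithm 4 is $(j,\epsilon)$-strategyproof when $n\ge j^2N/\epsilon$.*

*Proof.* Both algorithms are then $(\epsilon/j^2)$-private. Replace the $j$ rankings one at a time. By Lemma 1, each replacement raises each of the $j$ expected utilities by at most $\epsilon/j^2$. □

## 8 Discussion and Future Work

Theorem 4 settles the number of voters asked, up to logarithmic factors and within its stated range. It does not settle the size of the electorate needed for privacy. For $m>\epsilon^{-2}$ and intermediate $k$, a gap of up to $1/\epsilon$ remains. The theorem also concerns a worst-case rule, and particular rules may be easier.

Algorithms 2 and 4 evaluate $\Delta_w$, which may be computationally hard even when $f$ is easy. Theorem 3 avoids this for $k=2$, and it would be useful to do so for all $k$. We have not optimized constants or logarithmic factors.

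Finally, we inherit two features of Lee's model. The distance $d$ allows a few entries of each row to change arbitrarily, which is a weak guarantee for rules such as Maximin. Privacy covers the announced winner, so the organizer must be trusted and the adaptively chosen questions should not be published.

## Appendix

### A Privacy and sampling

The following facts are standard. We prove them for the convention of Definition 3.

**Lemma 1.** *(a) Suppose an algorithm draws $N$ distinct voters in uniformly random order and is $\eta$-private as a function of this list. Then it is $(\eta N/n)$-private.*

*(b) For an $\eta$-private algorithm, replacing one ranking raises the expectation of any $[0,1]$-valued utility by at most $\eta$.*

*Proof.* (a) The case $N=n$ is immediate, so let $q=N/n<1$. Fix a set of outputs and two profiles differing at voter $i$. Let $a$ and $a'$ be the probabilities of the set under the two profiles, given that $i$ is sampled. Let $a_0$ be its common probability given that $i$ is not sampled.

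We have $a\le(1+\eta)a'$. Replacing $i$ in the list by a uniformly random unsampled voter also gives $a\le(1+\eta)a_0$. Hence $a-a'\le\eta\min(a',a_0)$, and
$$q(a-a')\le q\eta\,\big(qa'+(1-q)a_0\big).$$
This is the required inequality.

(b) The expectation is at most 1 and is multiplied by at most $1+\eta$. □

### B Completing the tournament

We write $|\cdot|$ for the unnormalized Euclidean length of a vector.

**Lemma 2.** *For every profile there are vectors $u_x,v_y$, of dimension at most $m$, with $P_{xy}=\langle u_x,v_y\rangle$ and $|u_x|^2,|v_y|^2\le h$.*

*Proof.* Write the positions $0,\dots,m-1$ in each ranking as $h$-bit strings, with 0 the top position. Use one coordinate for each pair $(i,\sigma)$, where $i$ is a voter and $\sigma$ is a string of length less than $h$. Set $u_x(i,\sigma)=n^{-1/2}$ if $\sigma0$ is a prefix of the position of $x$ for voter $i$. Set $v_y(i,\sigma)=n^{-1/2}$ if $\sigma1$ is a prefix of the position of $y$. All other coordinates are zero.

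Each vector has at most $h$ nonzero coordinates per voter. Voter $i$ contributes $1/n$ to $\langle u_x,v_y\rangle$ if the two positions differ and $x$ has a 0 at the first differing bit, that is, if she prefers $x$ to $y$. Otherwise she contributes nothing. Finally, project all vectors onto the span of the $v_y$. □

**Lemma 3.** *With probability at least $1-\beta$ over $B$, there is a linear map $\Phi:\mathbb R^s\to\mathbb R^C$ with the following property. For every $x$, and every $z$ that is entrywise within $\alpha$ of $P_x$ restricted to $B$, we have $\|P_x-\Phi z\|_2\le3\alpha$.*

*Proof.* Let $W$ be the $s$-row matrix with rows $v_y^\top$ for $y$ in the list $B$. Put
$$\lambda=\alpha^2/h,\qquad G=\frac1m\sum_yv_yv_y^\top,\qquad H=\frac1sW^\top W+\lambda I.$$

We use the matrix Chernoff bound [Tropp, 2012, Theorem 1.1]. It implies that if $s$ independent positive semidefinite $D\times D$ matrices have mean $I$ and norm at most $\Gamma$, then their average is $\succeq I/2$ except with probability $De^{-s/(8\Gamma)}$. Apply it to
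$$(G+\lambda I)^{-1/2}(v_yv_y^\top+\lambda I)(G+\lambda I)^{-1/2},\qquad y\in B,$$
with $D\le m$ and $\Gamma=2h/\lambda$. By the choice of $s$, we get $G\preceq2H$ with probability at least $1-\beta$. Assume this holds.

For a vector $g$, let $Eg=(\langle v_y,g\rangle)_{y\in C}$. Then $P_x=Eu_x$ and $\|Eg\|_2^2=g^\top Gg\le2g^\top Hg$. Define $\Phi z=EH^{-1}W^\top z/s$. Since $W^\top W/s\preceq H$, we have $WH^{-1}W^\top/s\preceq I$. Therefore, for every $z$,
$$\|\Phi z\|_2^2\le\frac2{s^2}z^\top WH^{-1}W^\top z\le2\|z\|_2^2.$$

The restriction of $P_x$ to $B$ is $Wu_x$, and $P_x-\Phi Wu_x=\lambda EH^{-1}u_x$. Hence
$$\|P_x-\Phi Wu_x\|_2^2\le2\lambda^2u_x^\top H^{-1}u_x\le2\lambda h=2\alpha^2.$$
If $\|z-Wu_x\|_2\le\alpha$, the triangle inequality gives $\|P_x-\Phi z\|_2\le2\sqrt2\,\alpha\le3\alpha$. □

**Lemma 4.** *The weights in step 2(a) of Algorithm 3 exist for any vectors $z_x$ and can be found in polynomial time.*

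*Proof.* We use Batson et al. [2012, Theorem 3.1] with their parameter $d=9$. For any finite family of vectors $\zeta_x\in\mathbb R^D$, it gives in polynomial time weights $\omega_x\ge0$, at most $9D$ of them nonzero, with
$$\sum_x\zeta_x\zeta_x^\top\preceq\sum_x\omega_x\zeta_x\zeta_x^\top\preceq4\sum_x\zeta_x\zeta_x^\top.$$
(The theorem is stated for vectors whose outer products sum to the identity. A change of basis on their span gives this form.) Apply it to $\zeta_x=(z_x,1)$ for $x\in U$. The first $s$ coordinates give the required matrix inequality, and the last gives $\sum_a\omega_a\le4|U|$. □

**Lemma 5.** *Suppose every entry returned by BLOCK is within $\alpha$ of the corresponding entry of $P$. With probability at least $1-2\beta$ over its random lists, COMPLETE returns $M$ with $d(M,P)\le\epsilon/3$.*

*Proof.* In each round, the predictions $p_x$ are fixed before $B'$ is drawn. By Hoeffding's inequality, the average of $|p_x(y)-P_{xy}|$ over $B'$ is within $\alpha$ of $\|p_x-P_x\|_1$ except with probability $2e^{-2s\alpha^2}$. Over all rows and rounds, the failure probability is at most $2m(h+1)e^{-2s\alpha^2}\le\beta$. So with probability at least $1-2\beta$, the map $\Phi$ of Lemma 3 exists and every test satisfies
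$$\big|e_x-\|p_x-P_x\|_1\big|\le2\alpha.\tag{2}$$

Assume this and consider one round. For $a\in A$,
$$\|r_a-\Phi z_a\|_2\le\|r_a-P_a\|_2+\|P_a-\Phi z_a\|_2\le4\alpha.$$
In each column, weighted least squares projects the observed values orthogonally onto the space of linear functions of $z_a$. The values given by $\Phi$ lie in that space. Projection does not increase the distance to them, so
$$\sum_{a\in A}\omega_a\|(\Psi-\Phi)z_a\|_2^2\le\sum_{a\in A}\omega_a\|r_a-\Phi z_a\|_2^2\le64\alpha^2|U|.$$
Applying the matrix inequality of step 2(a) to each row of $\Psi-\Phi$ gives
$$\sum_{x\in U}\|(\Psi-\Phi)z_x\|_2^2\le64\alpha^2|U|.$$

By Markov's inequality, at least half of the $x\in U$ have $\|(\Psi-\Phi)z_x\|_2\le12\alpha$. Clipping cannot increase the error, so these rows satisfy $\|p_x-P_x\|_1\le\|p_x-P_x\|_2\le15\alpha$. By (2), they are accepted. Thus $|U|$ at least halves in each round, and $U$ is empty after $h+1$ rounds.

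Again by (2), every accepted row has $\|M_x-P_x\|_1\le19\alpha$. Therefore $d(M,P)\le\frac m{m-1}\cdot19\alpha\le38\alpha<\epsilon/3$. □

### C The lower bound

We use the notation from the proof of Theorem 4. Let $\Sigma$ be the covariance matrix of one voter's Gaussian vector $g$, which has $\ell+R\le m$ coordinates.

**Lemma 6.** *There is a family $\mathcal F\subseteq\{\pm1\}^{X\times[R]}$ with $|\mathcal F|\ge\frac34e^{\ell R/8}$ such that:*

*(a) for each $\theta\in\mathcal F$, the matrix $\Sigma$ has unit diagonal, satisfies $\Sigma\succeq I/2$, and has off-diagonal entries at most $2\gamma\sqrt{\ln m}$ in absolute value;*

*(b) $d(P^\theta,P^{\theta'})>5\epsilon$ for distinct $\theta,\theta'\in\mathcal F$.*

*Proof.* Call $\theta$ *good* if $|\langle\theta_x,\theta_{x'}\rangle|\le2\sqrt{R\ln m}$ for all $x\ne x'$. For uniform $\theta$, each of the at most $m^2/8$ pairs fails with probability at most $2/m^2$. So at least $3/4$ of all matrices are good. By Hoeffding's inequality, a Hamming ball of radius $\ell R/4$ contains at most an $e^{-\ell R/8}$ fraction of all matrices. A maximal family of good matrices at pairwise distance greater than $\ell R/4$ therefore has the stated size.

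(a) The variances equal 1 by construction. Since $2\gamma^2R\le1/2$, each coordinate contains independent noise of variance at least $1/2$, so $\Sigma\succeq I/2$. The off-diagonal entries are
$$\Sigma_{jj'}=0,\qquad\Sigma_{xj}=\gamma\theta_{xj},\qquad\Sigma_{xx'}=2\gamma^2\langle\theta_x,\theta_{x'}\rangle.$$
The last is at most $4\gamma^2\sqrt{R\ln m}\le2\gamma\sqrt{\ln m}$ in absolute value.

(b) A voter prefers $y\in Y$ to $x\in X$ exactly when $g_x<0<g_{j(y)}$. The Gaussian orthant formula gives
$$P^\theta_{xy}=\frac34+\theta_{x,j(y)}\frac{\arcsin\gamma}{2\pi}.$$
Distinct members of $\mathcal F$ differ in at least $R/4$ entries of some row. Hence
$$d(P^\theta,P^{\theta'})\ge\frac1m\cdot\frac R4\cdot\frac m{4R}\cdot\frac\gamma\pi=\frac{16\epsilon}\pi>5\epsilon.\qquad\square$$

**Lemma 7.** *For every reader and every $\theta\in\mathcal F$,*
$$\mathbb E_\theta\ln\Lambda_\theta\le Q\min\{1,\ O(k\epsilon^2\ln^2(m/\epsilon))\}.$$

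*Proof.* The left side is the Kullback–Leibler divergence of the transcript from its distribution under fair signs. A sign with mean $\mu$ has divergence at most $\mu^2$ from a fair sign. By the chain rule and Jensen's inequality,
$$\mathbb E_\theta\ln\Lambda_\theta\le\mathbb E_\theta\sum_t\mu_t^2,$$
where the sum is over the reads made, and $\mu_t$ is the conditional mean of the $t$-th sign given the *Gaussian values* behind all earlier reads. This already gives the bound $Q$.

Each choice of the reader is a function of those earlier values. Voters are independent, so the usual Gaussian conditioning formulas apply. If the set $S$ of coordinates of voter $v$ has been read, then an unread coordinate $i$ of that voter is conditionally Gaussian with mean $\Sigma_{iS}\Sigma_{SS}^{-1}g_{v,S}$ and variance $1-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Si}$. By Lemma 6(a), this variance is at least $1/2$, and
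$$\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Si}\le2k(2\gamma\sqrt{\ln m})^2=:\nu.$$

Let $Z_{v,i}$ be the conditional mean of $g_{v,i}$ just before it is read, or at the end if it is never read. A Gaussian with mean $Z$ and variance at least $1/2$ has expected sign at most $2|Z|/\sqrt\pi$ in absolute value. So if read $t$ concerns $(v,i)$, then $\mu_t^2\le2Z_{v,i}^2$.

For fixed $(v,i)$, the conditional mean of $g_{v,i}$ is a martingale starting at 0. Its increments are conditionally centered Gaussians whose variances are known before each read. Up to the time defining $Z_{v,i}$, these variances sum to the decrease in the conditional variance of $g_{v,i}$, which is at most $\nu$. The exponential martingale therefore gives $\mathbb Ee^{\lambda Z_{v,i}}\le e^{\lambda^2\nu/2}$ for all real $\lambda$. Hence
$$\Pr[|Z_{v,i}|>u]\le2e^{-u^2/(2\nu)}.$$

There are at most $Qm$ pairs $(v,i)$, and $\mu_t^2\le1$ always. Thus
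$$\mathbb E_\theta\sum_t\mu_t^2\le2u^2Q+2Qm\,e^{-u^2/(2\nu)}.$$
Taking $u^2=2\nu\ln(2m/\epsilon^2)$ gives $Q\big(4\nu\ln(2m/\epsilon^2)+\epsilon^2\big)$. Since $\nu=O(k\epsilon^2\ln m)$, the lemma follows. □

**Lemma 8.** *For sufficiently large $m$ and $2^{-m}\le\epsilon\le\epsilon_0$, there is a labeling $\chi:\mathcal F\to\{\pm1\}$ with the following property. Suppose a reader with $Q\le m^2/\epsilon^2$ outputs $o\in\{\pm1\}$, and the average of $\mathbb E_\theta[\chi(\theta)o]$ over $\theta\in\mathcal F$ is at least $0.3$. Then $\mathbb E_\theta\ln\Lambda_\theta\ge\frac1{20}\ln|\mathcal F|-1$ for some $\theta\in\mathcal F$.*

*Proof.* Write $F=|\mathcal F|$ and $Q_0=\lfloor m^2/\epsilon^2\rfloor$. All readers together can produce at most $T=(2mQ_0+1)^{Q_0}$ different transcripts. For each such transcript, define
$$D(\tau)=\frac1F\sum_{\theta\in\mathcal F}\chi(\theta)\,\Lambda_\theta(\tau)\,\mathbf 1[\Lambda_\theta(\tau)\le F^{1/4}].$$
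This quantity does not depend on the reader. If $\chi$ is uniformly random, Hoeffding's inequality gives
$$\Pr[|D(\tau)|>0.1]\le2e^{-\sqrt F/200}.$$

The assumption $\epsilon\ge2^{-m}$ implies $\ln(1/\epsilon)\le\rho$. Hence $\ln\ln(2T)=O(\ln m+\rho)$, whereas $\ln F=\Omega(m\rho)$. For large $m$ we therefore have $2Te^{-\sqrt F/200}<1$, and we can fix $\chi$ with $|D(\tau)|\le0.1$ for all $\tau$.

Let $\mathbb E_0$ denote expectation under fair signs. Splitting according to whether $\Lambda_\theta\le F^{1/4}$ gives
$$0.3\le\mathbb E_0[o\,D(\tau)]+\frac1F\sum_\theta\Pr_\theta[\Lambda_\theta>F^{1/4}].$$
The first term is at most $0.1$, so some $\theta$ has $\Pr_\theta[\ln\Lambda_\theta>\frac14\ln F]\ge0.2$. The negative part of $\ln\Lambda_\theta$ has expectation
$$\mathbb E_0\big[\Lambda_\theta\ln(1/\Lambda_\theta)\,\mathbf 1[\Lambda_\theta<1]\big]\le1/e.$$
Therefore $\mathbb E_\theta\ln\Lambda_\theta\ge\frac1{20}\ln F-1$. □
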